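# A Short Proof of the Oracle Inequality for Estimating Function Based Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a parameter is identified by a vector of estimating functions, and that one chooses among candidate estimators by minimizing the norm of the validation sample mean of this vector. Van der Laan and Rubin (2005) compare this selector with an oracle through a finite sample inequality with three empirical process terms. We derive from a single identity a stronger inequality, valid for every norm, which involves only one class of functions. For the weighted norms, one convexity inequality then gives the oracle inequality in expectation, with an explicit constant, and with high probability. We also treat the supremum norm and the epsilon-net estimator. All concentration and maximal inequalities used are proved here. Finally, we show by examples that three of the printed statements need corrections, including one index in the main theorem.

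## 1. Introduction

Suppose that one has an independent and identically distributed sample and $K$ estimators of a parameter of its distribution. An oracle inequality bounds the price of choosing among these estimators from the data instead of from knowledge of the truth. For cross-validation based on a loss function, such inequalities are given in [11] and [13]. Van der Laan and Rubin [12] treat parameters defined by an estimating function with a nuisance parameter. A related selector for moment condition models is shown to be consistent in [8].

The main result of [12] is the general finite sample inequality of their Theorem 4, with its expected value form in their Corollary 6. We know of no later proof. Their argument moves between the true and the estimated nuisance parameter on the validation sample. It takes five triangle inequalities and leaves empirical processes over three classes of functions. These are bounded through four lemmas, which rest on Bernstein's inequality, an integration of tail bounds, and two maximal inequalities quoted from [14].

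We simplify this in two places. Firstly, we change the nuisance parameter only under the true distribution. Two of the three classes then never appear, and the theorem follows from one identity. Secondly, the weights in the norm form a probability distribution, so Jensen's inequality reduces the norm to its individual coordinates. For the weighted norms, the only concentration result then needed is Hoeffding's lemma for real random variables.

The ingredients are classical, and we claim only their use to shorten and strengthen this result. The comparison of the minimizers of two nearby criteria is the argument of Lemma 8.2 in [4]. Its closest relatives for norms are the minimum distance bounds of [2] and [3], which have no nuisance parameter or cross-validation. Analyzing the estimated criterion first, and transferring to the true nuisance parameter at the population level, is standard for loss functions: see [6] and [10]. Bounding a maximum by a sum of exponentials is explained in Section 2.5 of [1], and averaging such bounds by Jensen's inequality is folklore. The hyperbolic cosine of a norm is used by Pinelis [9], whose martingale argument is not needed here. For the supremum norm we write out the usual symmetrization and chaining argument ([5], [14]), and we claim no simplification of that argument.

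The article is organized as follows. Section 2 fixes the notation, Section 3 proves the main theorem, and Section 4 derives its corollaries. Section 5 treats epsilon-nets. Section 6 shows that each correction we make to the finite sample statements of [12] is necessary. Hoeffding's lemma is proved in the appendix. The separate results of [12] on pathwise differentiable parameters are not considered.

## 2. Estimating function based cross-validation.

Let $O_1,\ldots,O_n$ be i.i.d. with distribution $P_0$, and write $Pf=\int f\,dP$. Let $D(O\mid\psi,\gamma)=(D_b(O\mid\psi,\gamma):b\in\mathcal B)$ be an estimating function with countably many components. Its nuisance parameter has true value $\gamma_0$ and estimator $\hat\Gamma$. The candidate estimators are $\hat\Psi_1,\ldots,\hat\Psi_K$, where $K=K(n)$.

A random vector $B_n\in\{0,1\}^n$, independent of the data, divides the observations into a training sample and a validation sample of size $m=np$. We denote their empirical distributions by $P^0$ and $P^1$, suppressing the dependence on $B_n$. The symbol $E_{B_n}$ averages over the split with the data held fixed. Put $G=\sqrt m\,(P^1-P_0)$ and

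$$f_k=D(\cdot\mid\hat\Psi_k(P^0),\gamma_0),\qquad \hat f_k=D(\cdot\mid\hat\Psi_k(P^0),\hat\Gamma(P^0)).$$

Given a norm $\|\cdot\|$, the cross-validation selector $k_n$ is any minimizer of

$$\hat\Theta(k)=E_{B_n}\|P^1\hat f_k\|.$$

**Benchmark selector.** The oracle selector $\tilde k$ is any minimizer of

$$\tilde\Theta(k)=E_{B_n}\|P_0f_k\|.$$

Both selectors depend on the data, but not on the realized split. The effect of estimating $\gamma_0$ is measured by

$$r_n=2\max_k E_{B_n}\|P_0(\hat f_k-f_k)\|.$$

As in [12], these quantities are taken to be well defined and measurable.

## 3. General finite sample result.

Define

$$\delta(k)=\frac1{\sqrt m}E_{B_n}\|G\hat f_k\|+E_{B_n}\|P_0(\hat f_k-f_k)\|.$$

**Theorem 1:** *For every norm, every data set and every $k$,*

$$\tilde\Theta(k_n)\le\tilde\Theta(k)+\delta(k)+\delta(k_n).\tag{1}$$

*In particular,*

$$\tilde\Theta(k_n)\le\tilde\Theta(\tilde k)+\frac1{\sqrt m}E_{B_n}\Big\{\|G\hat f_{\tilde k}\|+\|Gf_{k_n}\|+\|G(\hat f_{k_n}-f_{k_n})\|\Big\}+r_n.\tag{2}$$

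**Proof:** The identity

$$P^1\hat f_k-P_0f_k=\frac1{\sqrt m}G\hat f_k+P_0(\hat f_k-f_k)$$

and the triangle inequality give $|\hat\Theta(k)-\tilde\Theta(k)|\le\delta(k)$ for all $k$. Since $k_n$ minimizes $\hat\Theta$,

$$\tilde\Theta(k_n)-\delta(k_n)\le\hat\Theta(k_n)\le\hat\Theta(k)\le\tilde\Theta(k)+\delta(k).$$

This is (1). For (2), take $k=\tilde k$ and use $\|G\hat f_{k_n}\|\le\|Gf_{k_n}\|+\|G(\hat f_{k_n}-f_{k_n})\|$. □

Inequality (2) is Theorem 4 of [12], in the form established by the proof given there. The printed statement has $\tilde k$ in place of $k_n$ in the third term in braces, and with that index it is false (Section 6.1). The last step of our proof serves only to recover the form in [12]. From now on we use the stronger inequality (1).

## 4. Corollaries of Theorem 1.

Given weights $w_b\ge0$ with $\sum_bw_b=1$, the three norms considered in [12] are

$$\|x\|_1=\sum_bw_b|x_b|,\qquad\|x\|_2=\Big(\sum_bw_bx_b^2\Big)^{1/2},\qquad\|x\|_\infty=\sup_b|x_b|.$$

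Let $N(\epsilon,\mathcal F,L_2(Q))$ be the least number of closed $L_2(Q)$-balls of radius $\epsilon$ that cover a class $\mathcal F$, and set

$$J(\mathcal F,Q)=\int_0^\infty\sqrt{\log N(\epsilon,\mathcal F,L_2(Q))}\,d\epsilon,\qquad J_n=J\big(\{\hat f_{kb}:k\le K,\ b\in\mathcal B\},P^1\big).$$

**Corollary 2:** *Assume that $|\hat f_{kb}(O)|\le M$ almost surely for all $k$ and $b$, where $O\sim P_0$ is a new observation.*

*(a) For $\|\cdot\|_1$ and $\|\cdot\|_2$,*

$$E\tilde\Theta(k_n)\le E\tilde\Theta(\tilde k)+4M\sqrt{\frac{\log K}{m}}+Er_n.\tag{3}$$

*Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$,*

$$\tilde\Theta(k_n)\le\tilde\Theta(\tilde k)+2M\sqrt{\frac{2\log(2K/\alpha)}{m}}+r_n.\tag{4}$$

*(b) For $\|\cdot\|_\infty$,*

$$E\tilde\Theta(k_n)\le E\tilde\Theta(\tilde k)+\frac{15M+34\,EJ_n}{\sqrt m}+Er_n.\tag{5}$$

In the proof, a real random variable $X$ is called *$v$-sub-Gaussian* if $Ee^{\lambda X}\le e^{\lambda^2v^2/2}$ for all real $\lambda$.

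**Proof:** Let $Z=\max_k\|G\hat f_k\|$. By (1),

$$\tilde\Theta(k_n)\le\tilde\Theta(\tilde k)+\frac2{\sqrt m}E_{B_n}Z+r_n.$$

Condition on $B_n$ and the training sample. The functions $\hat f_k$ are then fixed and the validation observations are i.i.d., so each $G\hat f_{kb}$ is $M$-sub-Gaussian by Hoeffding's lemma (Lemma 7).

In case (a), Lemma 3 below and $\|\cdot\|_1\le\|\cdot\|_2$ give $EZ\le M\sqrt{2\log(2K)}$. For $K\ge2$ this is at most $2M\sqrt{\log K}$, while for $K=1$ we have $k_n=\tilde k$. This proves (3). Jensen's inequality and the same lemma give

$$Ee^{\lambda E_{B_n}Z}\le Ee^{\lambda Z}\le2Ke^{\lambda^2M^2/2}.$$

Markov's inequality with $\lambda=t/M^2$ yields $\Pr(E_{B_n}Z>t)\le2Ke^{-t^2/(2M^2)}$ for $t>0$, which proves (4).

In case (b), $Z=\sup_{k,b}|G\hat f_{kb}|$, and (5) follows by applying Lemma 4 conditionally. □

Inequality (3) is the first assertion of Corollary 6 in [12], with its unspecified constant equal to $4M$. Inequality (5) is the corrected second assertion. The remainder printed there is $M^2h_{n,K(n)}/\sqrt m$, where $M^2h_{n,K(n)}$ is, after a change of variable, the largest of three uniform entropy integrals. One of the three classes is ours, so $J_n\le M^2h_{n,K(n)}$. A term of order $M/\sqrt m$ has to be added, whatever constant multiplies the entropy (Section 6.2).

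### 4.1. *Lemmas for Corollary 2.*

**Lemma 3:** *Let $X_1,\ldots,X_K$ be bounded random vectors, with arbitrary dependence, all of whose coordinates $X_{kb}$ are $v$-sub-Gaussian for some $v>0$. Then $Z=\max_k\|X_k\|_2$ satisfies*

$$Ee^{\lambda Z}\le2Ke^{\lambda^2v^2/2}\quad(\lambda>0),\qquad EZ\le v\sqrt{2\log(2K)}.$$

**Proof:** The function $t\mapsto\cosh(\lambda\sqrt t)$ is a power series with nonnegative coefficients, and is therefore convex on $[0,\infty)$. Since the weights sum to one,

$$\tfrac12e^{\lambda Z}\le\sum_k\cosh(\lambda\|X_k\|_2)\le\sum_k\sum_bw_b\cosh(\lambda X_{kb}).$$

Taking expectations gives the first bound. The second follows from $e^{\lambda EZ}\le Ee^{\lambda Z}$ with $\lambda=\sqrt{2\log(2K)}/v$. □

The next lemma is needed only for the supremum norm.

**Lemma 4:** *Let $\mathcal F$ be a countable class of functions with $|f|\le M$ $P_0$-almost surely, and let $Q$ be the empirical distribution of $m$ independent observations from $P_0$. Then*

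$$\sqrt m\,E\sup_{f\in\mathcal F}|(Q-P_0)f|\le7.5M+17\,EJ(\mathcal F,Q).$$

**Proof:** Let $Rf=m^{-1}\sum_i\sigma_if(O_i)$, where the $\sigma_i$ are independent fair signs, and let $(O_i')$ be an independent copy of the sample. By Jensen's inequality, and because exchanging $O_i$ with $O_i'$ preserves the joint distribution,

$$E\sup_f|(Q-P_0)f|\le E\sup_f\Big|\frac1m\sum_i\sigma_i\{f(O_i)-f(O_i')\}\Big|\le2E\sup_f|Rf|.$$

Now fix the sample and measure distances in $L_2(Q)$. Let $\epsilon_j=M2^{-j}$ and $T_0=\{0\}$. For $j\ge1$, let $T_j$ be the set of centers of a smallest $\epsilon_j$-cover of $\mathcal F$. It is finite because $L_2(Q)$ is finite dimensional. Put $S_j=E_\sigma\max_{g\in T_j}|Rg|$, so that $S_0=0$.

Each $g\in T_j$ is within $\epsilon_j$ of a member of $\mathcal F$, and hence within $3\epsilon_j$ of some $g'\in T_{j-1}$. By Lemma 7, $R(g-g')$ is $3\epsilon_j/\sqrt m$-sub-Gaussian. Lemma 3 with a single coordinate gives

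$$S_j\le S_{j-1}+3\epsilon_j\sqrt{2\log(2|T_j|)/m}.$$

By the Cauchy–Schwarz inequality, $E_\sigma\sup_f|Rf|\le S_j+\epsilon_j$. Letting $j\to\infty$, we obtain

$$\sqrt m\,E_\sigma\sup_f|Rf|\le3\sqrt2\sum_{j\ge1}\epsilon_j\Big(\sqrt{\log2}+\sqrt{\log|T_j|}\Big)\le3\sqrt2\Big(M\sqrt{\log2}+2J(\mathcal F,Q)\Big).$$

The last step uses that the covering number is at least $|T_j|$ on $(\epsilon_{j+1},\epsilon_j]$, an interval of length $\epsilon_j/2$. Finally, $6\sqrt{2\log2}<7.5$ and $12\sqrt2<17$. □

### 4.2. *Asymptotic implications.*

Let $\eta_n=M\sqrt{\log K/m}$ for the weighted norms, and $\eta_n=(M+EJ_n)/\sqrt m$ for the supremum norm.

**Corollary 5:** *In the setting of Corollary 2, suppose that $0<E\tilde\Theta(\tilde k)<\infty$ and $(\eta_n+Er_n)/E\tilde\Theta(\tilde k)\to0$. Then $E\tilde\Theta(k_n)/E\tilde\Theta(\tilde k)\to1$.*

**Proof:** The ratio is at least one by the definition of $\tilde k$. For the upper bound, divide (3) or (5) by $E\tilde\Theta(\tilde k)$. □

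For the weighted norms this is Corollary 12 of [12], with the random quantity $r_n$ in its hypothesis read as $Er_n$.

## 5. Estimating function based learning with epsilon-nets.

For each $a=(s,\epsilon)$ in an index set of size $K$, let $\boldsymbol\Psi_a$ be a fixed set of $N_a$ parameter values, such as an $\epsilon$-net of the $s$-th element of a sieve. Its approximation error is

$$B_0(a)=\min_{\psi\in\boldsymbol\Psi_a}\|P_0D(\cdot\mid\psi,\gamma_0)\|.$$

Let $\hat\Psi_a$ be the estimator that selects a point of $\boldsymbol\Psi_a$ by cross-validation. Let $a_n$ be the cross-validation selector among the estimators $\hat\Psi_a$. Both stages use the validation proportion $p$.

**Theorem 6:** *Let the norm be $\|\cdot\|_1$ or $\|\cdot\|_2$, and let $|D_b(o\mid\psi,\gamma)|\le M$ for all $b,\psi,\gamma$ and all $o$ in a support of $P_0$. Suppose that, for samples of size $n'\in\{n,n(1-p)\}$,*

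$$2E\sup_\psi E_{B_{n'}}\big\|P_0\{D(\cdot\mid\psi,\hat\Gamma(P^0))-D(\cdot\mid\psi,\gamma_0)\}\big\|\le r_{nuis}(n'(1-p)).$$

*Then*

$$\begin{aligned}E\tilde\Theta(a_n)\le{}&\min_a\left\{B_0(a)+4M\sqrt{\frac{\log N_a}{n(1-p)p}}\right\}+4M\sqrt{\frac{\log K}{np}}\\&+r_{nuis}(n(1-p))+r_{nuis}(n(1-p)^2).\end{aligned}$$

**Proof:** By (3), for each fixed $a$,

$$E\tilde\Theta(a_n)\le E\tilde\Theta(a)+4M\sqrt{\frac{\log K}{np}}+r_{nuis}(n(1-p)).$$

Given $B_n$, the training sample is i.i.d. of size $n(1-p)$. Applying (3) to this sample, with the points of $\boldsymbol\Psi_a$ as constant candidates, gives

$$E\tilde\Theta(a)\le B_0(a)+4M\sqrt{\frac{\log N_a}{n(1-p)p}}+r_{nuis}(n(1-p)^2).$$

Combine the two bounds and minimize over $a$. □

Theorem 14 of [12] states this bound without the square roots, and in that form it is false (Section 6.2).

## 6. Necessity of the corrections.

In both examples the split is deterministic and all components $D_b$ coincide, so that each of the three norms is an absolute value.

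### 6.1. *Example: The index in the general inequality.*

Let $O=(Y,W)$, where $W$ is known to have mean zero, and let $\psi_0=EY$ and $\gamma_0=0$. Take the unbiased estimating function

$$D_b(O\mid\psi,\gamma)=Y-\psi+\gamma(\psi-1)W.$$

Under $P_0$, let $Y=0$ and let $W$ be a fair sign. Take $m=1$, $\hat\Gamma\equiv2$, and $\hat\Psi_k\equiv k$ for $k=1,2$. Then

$$f_1=\hat f_1=-1,\qquad f_2=-2,\qquad\hat f_2=2W-2.$$

Thus $\tilde\Theta(k)=k$, $\tilde k=1$ and $r_n=0$. The three terms $G\hat f_{\tilde k}$, $Gf_{k_n}$ and $G(\hat f_{\tilde k}-f_{\tilde k})$ printed in Theorem 4 of [12] all vanish. With probability $1/2$ the validation observation has $W=1$, and then $\hat\Theta(2)=0<1=\hat\Theta(1)$. On this event $k_n=2$, and the printed inequality reads $2\le1$.

### 6.2. *Example: Selection between two values of a mean.*

Let $O$ be a fair sign and $D_b(O\mid\psi)=O-\psi$, with $|\psi|\le1$, $M=2$ and no nuisance parameter. Take the constant candidates $0$ and $m^{-1/2}$. The oracle has risk zero. The second candidate is selected whenever the validation mean exceeds $m^{-1/2}/2$. By the central limit theorem, the probability of this event has a positive limit. Hence $E\tilde\Theta(k_n)\ge cm^{-1/2}$ for some $c>0$ and all large $m$.

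Each of the three classes in Corollary 6 of [12] is either $\{0\}$ or a pair of functions differing by the constant $m^{-1/2}$. Therefore $M^2h_{n,K(n)}\le\sqrt{(\log2)/m}$. The printed supremum norm remainder is thus $O(1/m)$, and no constant multiple of it is a valid bound.

For the setting of Section 5, let $m'=n(1-p)p$ and use the single net $\{0,1/\sqrt{m'}\}$. The same calculation gives a risk of at least $c/\sqrt{m'}$. The approximation error, the nuisance terms and $\log K$ are zero, so the printed bound in Theorem 14 of [12] is $O(1/m')$, which is too small.

## 7. Summary

The difference between the validation mean and its target is the sum of a sampling error at the estimated nuisance parameter and a population bias. This identity gives the main theorem of [12], with its misprinted index corrected, in a stronger form and for every norm. For the weighted norms, convexity of $\cosh\sqrt t$ and Hoeffding's lemma then give the remainder $4M\sqrt{\log K/(np)}$ and a tail bound. The supremum norm requires in addition the classical chaining argument, applied to one class. The corrected epsilon-net inequality follows by applying the weighted norm result twice.

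## Appendix.

### A useful lemma

The following result is due to Hoeffding [7]. The proof is that of Lemma 2.2 in [1].

**Lemma 7:** Hoeffding's lemma. *If $\xi_1,\ldots,\xi_m$ are independent and $|\xi_i|\le c_i$, then $\sum_i(\xi_i-E\xi_i)$ is $(\sum_ic_i^2)^{1/2}$-sub-Gaussian.*

**Proof:** Let $\phi_i(\lambda)=\log Ee^{\lambda(\xi_i-E\xi_i)}$, so that $\phi_i(0)=\phi_i'(0)=0$. The second derivative $\phi_i''(\lambda)$ is the variance of $\xi_i$ under the distribution with density proportional to $e^{\lambda\xi_i}$, and is therefore at most $c_i^2$. Thus $\phi_i(\lambda)\le\lambda^2c_i^2/2$. By independence, these bounds add. □
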